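\documentclass[10pt,twoside]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\N{{\mathbb N}}
\def\sC{\mathscr{C}}
\def\cH{{\mathcal H}}
\def\cO{{\mathcal O}}
\def\ii{{\rm i}}
\def\st{\, {\bf :} \,}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{On the Divergence of Irregular Sampling \\ with Smooth Reproducing Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove Faber's theorem for kernel interpolation on compact domains in $\R^d$ with an interior cone condition.
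For the Gaussian, the inverse multiquadrics and all kernels with a log-concave spectral density,
every set of sampling points with fill distance $h$ has Lebesgue constant at least $c\log(1/h)$.
Hence no choice of sampling points gives uniform convergence for all continuous functions.
The bound is attained by the univariate Gaussian at Chebyshev points.
For Mat\'ern kernels of order $s$, and for all sufficiently dense point sets, we obtain the lower bound $c \log s$.
\end{abstract}

%%=============================================%%
\section{Introduction}
%%=============================================%%
Kernel interpolation is a standard method for recovering a function $f$ from its values at scattered points of a compact domain $\Omega \subset \R^d$.
If $f$ lies in the reproducing kernel Hilbert space (RKHS) of the kernel, then very little is needed for convergence.
As shown by Iske~\cite{Iske2025}, it suffices that the kernel is continuous and that the fill distances tend to zero.
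But no RKHS contains all continuous functions~\cite{Steinwart2024},
and~\cite{Iske2025} ends by asking which continuous targets are covered, and whether weaker conditions suffice.
This leads to a basic question. For a given kernel, can the sampling points be chosen such that the interpolants converge uniformly for {\em every} continuous target?
This requires bounded Lebesgue constants.

\medskip
For kernels of finite smoothness the answer can be positive.
At quasi-uniform points, error estimates extend beyond the RKHS~\cite{NWW2006}.
Bounded Lebesgue constants were obtained for Sobolev kernels on closed manifolds in~\cite{HNW2010},
and for Mat\'ern kernels of integer order on intervals in~\cite{EVH2025}.

\medskip
For infinitely smooth kernels, the negative results that we know of concern special point sets.
Equispaced points suffer from a Runge phenomenon~\cite{PD2005,PTK2011}.
On the integer lattice, the Lebesgue constants grow logarithmically as the Gaussian becomes flat~\cite{RS1999}, as they do for splines of increasing degree~\cite{Richards1975}.
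From their own experiments and those in~\cite{DMS2010}, Ehring, Vogel and Haasdonk~\cite{EVH2025} conjectured that the Gaussian has unbounded Lebesgue constants at quasi-uniform points.
None of this rules out better points, and clustering near the boundary is a known remedy for the Runge phenomenon.
For polynomials, Faber's theorem~\cite{Faber1914} rules out all choices of points.
Its classical proofs use that the space of interpolants is a fixed polynomial space, whereas a kernel space moves with the points.

\medskip
We show that Faber's theorem holds for the standard smooth kernels, in every dimension.
If the spectral density is log-concave up to a tempered factor, then the Lebesgue constant $\Lambda_X$ and the fill distance $h_{X,\Omega}$ satisfy
$$
    \Lambda_X \geq c \log (1/h_{X,\Omega})
    \qquad \mbox{ for {\em every} finite } X \subset \Omega
$$
(Theorem~\ref{thm:L}). This contains the conjecture of~\cite{EVH2025}, and the order is optimal for the univariate Gaussian (Proposition~\ref{pro:sharp}).
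For radial densities with subexponential decay of order at least $\tau$, we prove $\Lambda_X \geq c_d \log \tau$ for all sufficiently dense $X$ (Theorem~\ref{thm:S}).
This covers the Mat\'ern kernels, as well as smooth kernels which are not analytic.

\medskip
The proofs rest on a descent. If $\Lambda_X$ is small, then a function vanishing on $X$ can be traded for another one of the same size but with smaller RKHS norm,
and repeating this step eventually exhibits a hole in $X$.
Each step uses a slight dilation followed by a cutoff.
For band-limited functions this device belongs to Beurling's sampling theory~\cite{Beurling1989},
where logarithmic growth near the critical density was found by Olevskii and Ulanovskii~\cite{OU2015}.
For analytic kernels we combine it with H\"ormander's $\bar\partial$-estimate, a familiar tool in sampling theory~\cite{BOC1995}, and with a local Bernstein inequality.
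Much finer local Bernstein inequalities were recently applied to polynomial Lebesgue constants by Tao~\cite{Tao2026}.

\medskip
Section~\ref{sec:features} collects the facts on kernels that we need, and Section~\ref{sec:problem} states the problem.
Our assumptions are listed in Section~\ref{sec:assumptions}.
All results are proven in Section~\ref{sec:divergence}.

%%=============================================%%
\section{Three Features of Translation Invariant Kernels}
\label{sec:features}
%%=============================================%%
We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for closed balls in $\R^d$, $\|\cdot\|_\infty$ for the maximum norm on the compact set $\Omega \subset \R^d$, and $\sinc t = \sin(t)/t$.
Our kernels have the form
$$
    K(x,y) = \int_{\R^d} e^{\ii \xi \cdot (x-y)} \rho(\xi) \, d\xi ,
$$
where the {\em spectral density} $\rho \geq 0$ is even, integrable, and positive near the origin.
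Such kernels are continuous and strictly positive definite. We refer to~\cite{Wendland2005} for background.

\bigskip
{\bf Feature~1:}
The RKHS $\cH_K$ of $K$ on $\R^d$ consists of the real-valued functions
$$
    f(x) = \int_{\R^d} e^{\ii \xi \cdot x} \hat f(\xi) \, d\xi
    \qquad \mbox{ with } \qquad
    \| f \|_K^2 = \int_{\R^d} \frac{|\hat f(\xi)|^2}{\rho(\xi)} \, d\xi < \infty ,
$$
where $\hat f = 0$ on $\{\rho = 0\}$. We call the support of $\hat f$ the {\em spectrum} of $f$.
The truncation $f_R(z) := \int_{|\xi| \leq R} e^{\ii \xi \cdot z} \hat f(\xi) \, d\xi$ is entire on $\CC^d$ and real on $\R^d$.
By the Cauchy--Schwarz inequality, for $y \in \R^d$ and $z \in \CC^d$,
\begin{equation}
\label{equ:trunc}
\begin{split}
    |f(y) - f_R(y)|^2 &\leq \|f\|_K^2 \int_{|\xi| > R} \rho(\xi) \, d\xi , \\
    |f_R(z)|^2 &\leq \|f\|_K^2 \int_{|\xi| \leq R} \rho(\xi) e^{-2 \xi \cdot \im z} \, d\xi .
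\end{split}
\end{equation}

\bigskip
{\bf Feature~2:}
Let $X \subset \Omega$ be finite and non-empty. Every $f \in \sC(\Omega)$ has a unique interpolant
$s_{f,X} = \sum_{x \in X} f(x) \ell_x$ in the span of $K(\cdot,x)$, $x \in X$, where the $\ell_x$ are the Lagrange functions.
On $\cH_K$, interpolation is an orthogonal projection, so that
\begin{equation}
\label{equ:proj}
    \| f - s_{f,X} \|_K \leq \| f \|_K \qquad \mbox{ for all } f \in \cH_K .
\end{equation}
The worst case error on the unit ball of $\cH_K$ is the {\em power function}
$$
    P_X(y) = \sup \left\{ |u(y)| \st u \in \cH_K, \ u|_X = 0, \ \|u\|_K \leq 1 \right\} .
$$
It satisfies $P_X(y) \leq \| K(\cdot,y) - K(\cdot,x) \|_K$ for all $x \in X$. Therefore $\|P_X\|_\infty$ tends to zero with the {\em fill distance}
$h_{X,\Omega} := \max_{y \in \Omega} \dist(y,X)$, cf.~\cite{Iske2025}.

\bigskip
{\bf Feature~3:}
The restrictions of the functions in $\cH_K$ are dense in $\sC(\Omega)$.
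Indeed, if a measure on $\Omega$ annihilates $\cH_K$, then its Fourier transform is entire and vanishes near the origin, and so the measure is zero.

%%=============================================%%
\section{Problem Formulation}
\label{sec:problem}
%%=============================================%%
The norm of the operator $f \longmapsto s_{f,X}$ on $\sC(\Omega)$ is the {\em Lebesgue constant}
$$
    \Lambda_X := \max_{y \in \Omega} \sum_{x \in X} |\ell_x(y)| \geq 1 .
$$

{\bf Problem:}
Given $K$ and $\Omega$, is there a sequence of finite sets $X_n \subset \Omega$ with
\begin{equation}
\label{equ:conv}
    \| s_{f,X_n} - f \|_\infty \longrightarrow 0 \qquad \mbox{ for all } f \in \sC(\Omega) \, ?
\end{equation}

By the uniform boundedness principle, \eqref{equ:conv} implies $\sup_n \Lambda_{X_n} < \infty$.
We therefore look for lower bounds on $\Lambda_X$ which do not depend on the arrangement of the points.

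%%=============================================%%
\section{Assumptions}
\label{sec:assumptions}
%%=============================================%%

\subsection{Assumptions on the Kernel}
We consider two classes of spectral densities. The first one is for analytic kernels.

\begin{definition}
The kernel $K$ satisfies {\em condition (L)}, if $\rho = b \, e^{-2\omega}$, where
\begin{itemize}
\item $\omega : \R^d \longrightarrow [0,\infty]$ is even, convex, lower semicontinuous and finite near the origin, with $\omega(0) = 0$ and $\omega(\xi) \to \infty$ for $|\xi| \to \infty$;
\item $b$ is positive, and $\int_{|\xi| \leq R} (b + 1/b) \, d\xi$ is bounded by a polynomial in $R$.
\end{itemize}
\end{definition}

By convexity, there are then constants $a \in (0,1]$ and $C>0$ with
\begin{equation}
\label{equ:omega}
    \omega(\xi) \geq a |\xi| - C \ \mbox{ for all } \xi,
    \qquad
    \omega(\xi) \leq C \ \mbox{ for } |\xi| \leq a .
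\end{equation}

Every log-concave density satisfies (L) with constant $b$. Examples are the Gaussian, the kernel $1/\cosh(x-y)$ and the band-limited kernel $\sinc(x-y)$.
The inverse multiquadrics $(1+|x-y|^2)^{-\beta}$, $\beta>0$, satisfy (L) with $\omega(\xi) = |\xi|/2$,
since their densities are multiples of $|\xi|^{\beta-d/2} {\rm K}_{d/2-\beta}(|\xi|)$, where ${\rm K}$ is the modified Bessel function.
Condition (L) is preserved under invertible linear changes of variables and under tensor products.

\begin{definition}
For $\tau \geq 1$, the kernel $K$ satisfies {\em condition (S$_\tau$)}, if $\rho(\xi) = \varphi(|\xi|)$, where
$\varphi$ is positive and non-increasing, $\log \varphi(r) = o(r)$ for $r \to \infty$, and $r^{2\tau} \varphi(r)$ is non-increasing for large $r$.
\end{definition}

The Mat\'ern density $(1+|\xi|^2)^{-s}$ of order $s > d/2$ satisfies (S$_\tau$) for $1 \leq \tau < s$.
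The densities $\exp(-\log^2(1+|\xi|))$ and $\exp(-|\xi|^\alpha)$, $0<\alpha<1$, satisfy (S$_\tau$) for all $\tau$.
For $\alpha \geq 1$ the latter satisfy (L).

\subsection{Assumptions on the Domain and the Sampling Points}
Throughout, $\Omega \subset \R^d$, $d \geq 1$, is compact and satisfies an {\em interior cone condition},
i.e., each of its points is the vertex of a cone in $\Omega$ of fixed height and aperture.
Closures of bounded Lipschitz domains have this property. We use two consequences.
First, we can fix a ball
$$
    B(x_0,4r_0) \subset \Omega \qquad \mbox{ with } 0 < r_0 \leq 1 .
$$
Second, each point of $\Omega$ lies in a parallelepiped $y_0 + U[-1,1]^d \subset \Omega$, where the norms of the real matrices $U$ and $U^{-1}$ are bounded in terms of $\Omega$.

We make no assumptions on the sampling points. In particular, the sets $X_n$ need not be nested or quasi-uniform.

%%=============================================%%
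\section{Divergence of Kernel Interpolation}
\label{sec:divergence}
%%=============================================%%

\subsection{A Descent Principle}
We first isolate a property of the space $\cH_K$ in which no sampling points occur.

\begin{definition}
\label{def:red}
Let $A, C_0 \geq 1$ and $J \in \N$ be given parameters.
A {\em peak of level $N$} is a pair $(x,u) \in B(x_0,r_0) \times \cH_K$ with
$$
    |u(x)| \geq 1, \qquad \|u\|_\infty \leq A, \qquad \|u\|_K \leq N .
$$
We say that $N$ {\em reduces to $N'$ with displacement $\delta$}, if for every peak $(x,u)$ of level $N$ there are $x' \in B(x,\delta)$ and $w_1,\ldots,w_J \in \cH_K$ satisfying
\begin{equation}
\label{equ:red1}
    w_\nu(x') = 1, \qquad \|w_\nu\|_\infty \leq 3, \qquad \|w_\nu\|_K \leq N'/2
\end{equation}
for $1 \leq \nu \leq J$, and
\begin{equation}
\label{equ:red2}
    \sum_{\nu=1}^J |w_\nu(y)| \leq C_0 \qquad \mbox{ for all } y \in \Omega \mbox{ with } u(y) = 0 .
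\end{equation}
\end{definition}

A reduction remains valid if $A$ or $J$ is decreased, or if $N'$ is increased.

\begin{proposition}
\label{pro:descent}
Let $X \subset \Omega$ satisfy $12 \Lambda_X \leq A$ and $2 C_0 \Lambda_X \leq J$.
Let $(N_k)_{k \geq 0}$ tend to infinity. Suppose that $N_k$ reduces to $N_{k-1}$ with displacement $\delta_k$ for all $k \geq 1$, where $\sum_k \delta_k \leq r_0/2$.
Then there is a peak $(x,u)$ of level $N_0$ with $u|_X = 0$. In particular, $\|P_X\|_\infty \geq 1/N_0$.
\end{proposition}

\begin{proof}
Suppose that $x' \in B(x_0,r_0)$ and $w \in \cH_K$ satisfy
\begin{equation}
\label{equ:good}
    w(x') = 1, \qquad \|w\|_\infty \leq 3, \qquad |s_{w,X}(x')| \leq 1/2 .
\end{equation}
Then $u' := 2(w - s_{w,X})$ vanishes on $X$, and $\|u'\|_\infty \leq 6(1+\Lambda_X) \leq A$.
By~\eqref{equ:proj}, $(x',u')$ is a peak of level $2\|w\|_K$.

Choose a point in $B(x_0,r_0/2) \setminus X$. By Feature~3, there is a function $w$ satisfying~\eqref{equ:good} at this point.
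This gives a peak $(x,u)$ of some level $N_k$ with $u|_X = 0$.
If $k \geq 1$, take $x'$ and $w_1,\ldots,w_J$ from Definition~\ref{def:red}. By~\eqref{equ:red2},
$$
    \sum_{\nu=1}^J |s_{w_\nu,X}(x')| \leq \sum_{y \in X} |\ell_y(x')| \sum_{\nu=1}^J |w_\nu(y)| \leq C_0 \Lambda_X \leq J/2 .
$$
So one of the $w_\nu$ satisfies~\eqref{equ:good}, and we obtain a peak of level $N_{k-1}$ vanishing on $X$.
We repeat this until we reach level $N_0$. The total displacement is at most $r_0/2$, so all points stay in $B(x_0,r_0)$.
\end{proof}

In both applications, $w_\nu$ will be a localized copy of $u$, dilated by the factor $1-2^{-\nu}$.
On the zeros of $u$, these copies are large at different distances from $x'$, and~\eqref{equ:red2} will follow from
\begin{equation}
\label{equ:dyadic}
    \sum_{\nu \geq 1} \min \left\{ 2^{-\nu} t, (2^{-\nu} t)^{-1} \right\} \leq 4 \qquad \mbox{ for all } t \geq 0 .
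\end{equation}

\subsection{Kernels with Subexponential Spectral Decay}
In this subsection, $C$ and $c$ denote positive constants depending only on $d$.

\begin{lemma}
\label{lem:S}
There are $\tau_0 \geq d$ and $C_0$, depending only on $d$, with the following property.
Let $K$ satisfy {\rm (S$_\tau$)} with $\tau \geq \tau_0$, let $A \geq 1$, and put
$$
    \varepsilon_0 := \tau^{-1/2}, \qquad J := \lfloor \log_2 (1/(8\varepsilon_0)) \rfloor, \qquad N(R) := (R^d \varphi(R))^{-1/2} .
$$
Then, for all large $R$, $N(R)$ reduces to $N((1-\varepsilon_0)R)$ with displacement $\cO(R^{-1/2})$.
The threshold for $R$ and the implied constant may depend on $K$, $\Omega$, $\tau$ and $A$.
\end{lemma}

\begin{proof}
Let $(x,u)$ be a peak of level $N(R)$ and let $v := u_{(1+\varepsilon_0)R}$.
For large $R$ and $t \geq 1$ we have $\varphi(tR) \leq t^{-2\tau} \varphi(R)$. Hence~\eqref{equ:trunc} gives
$$
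    |u - v| \leq C (1+\varepsilon_0)^{d/2-\tau} =: \beta \qquad \mbox{ on } \R^d .
$$
We take $\tau_0$ so large that $J \geq 1$ and $2 \beta J \leq 1$.
Then $|v(x)| \geq 1/2$ and $\|v\|_\infty \leq A+1$. Moreover, $|v| \leq N(R) \sqrt{K(0,0)} = e^{o(R)}$ on $\R^d$.

The window $W(y) := \prod_{j=1}^d \sinc(y_j - x_j)^n$, with $n := \lfloor \varepsilon_0 R/\sqrt d \rfloor$, has its spectrum in $B(0,\varepsilon_0 R)$ and satisfies
$$
    |W(y)| \leq \exp \left( - c \, n \min\{1,|y-x|^2\} \right) .
$$
For large $R$ we thus have $|Wv| < 1/2$ outside $\Omega$, and also on $\Omega$ unless $|y-x| = \cO(R^{-1/2})$.
So $|Wv|$ attains its maximum over $\R^d$, which is at least $1/2$, at a point $x'$ with $|x'-x| = \cO(R^{-1/2})$. Let
$$
    g(y) := (Wv)(x'+y)/(Wv)(x') .
$$
Then $|g| \leq 1 = g(0)$, and $|g(y)| \leq 2\beta$ whenever $u(x'+y) = 0$.
The spectrum of $g$ lies in $B(0,(1+2\varepsilon_0)R)$, whence $|\nabla g| \leq 2R$ by Bernstein's inequality.

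Fix a real Schwartz function $\chi$ with spectrum in $B(0,1/4)$ and $|\chi| \leq 1 = \chi(0)$.
For $1 \leq \nu \leq J$ and $\varepsilon := 2^{-\nu} \geq 8 \varepsilon_0$, define
$$
    w_\nu(x'+y) := \chi(\varepsilon R y) \, g((1-\varepsilon)y) .
$$
Then $|w_\nu| \leq 1 = w_\nu(x')$. The spectrum of $w_\nu$ lies in the ball about the origin of radius
$$
    (1-\varepsilon)(1+2\varepsilon_0) R + \varepsilon R/4 \leq (1-\varepsilon/2) R \leq (1-4\varepsilon_0) R .
$$
By (S$_\tau$), on this ball we have $\rho \geq e^{6 \varepsilon_0 \tau} \varphi((1-\varepsilon_0)R)$.
The $L^2$-norm of $w_\nu$ is at most $C (\varepsilon_0 R)^{-d/2}$, and so Plancherel's theorem yields
$$
    \|w_\nu\|_K \leq C \tau^{d/4} e^{-3\sqrt\tau} N((1-\varepsilon_0)R) .
$$
For large $\tau_0$, this proves~\eqref{equ:red1}. Finally, if $u(x'+y) = 0$ and $t := \varepsilon R |y|$, then
$$
    |w_\nu(x'+y)| \leq \min \{ 2\beta + 2t, C/t \} \leq 2\beta + C \min\{t,1/t\} .
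$$
Now~\eqref{equ:red2} follows from~\eqref{equ:dyadic} and $2\beta J \leq 1$.
\end{proof}

\begin{theorem}
\label{thm:S}
There is a constant $c_d>0$, depending only on $d$, such that the following holds.
If $K$ satisfies {\rm (S$_\tau$)}, then there is $h_0 = h_0(K,\Omega,\tau)>0$ with
$$
    \Lambda_X \geq c_d \log \tau \qquad \mbox{ for all finite } X \subset \Omega \mbox{ with } h_{X,\Omega} \leq h_0 .
$$
\end{theorem}

\begin{proof}
Choose $c_d$ such that $c_d \log \tau_0 \leq 1$, and such that $2 C_0 c_d \log \tau \leq J$ for all $\tau \geq \tau_0$.
Suppose $\Lambda_X < c_d \log \tau$. Then $\tau > \tau_0$.
We use Lemma~\ref{lem:S} with $A = 12 c_d \log \tau$ and the levels $N_k = N((1-\varepsilon_0)^{-k} R_0)$, which tend to infinity.
For a large $R_0$, independent of $X$, the displacements sum to at most $r_0/2$.
Proposition~\ref{pro:descent} gives $\|P_X\|_\infty \geq 1/N(R_0)$. By Feature~2, this is impossible for small $h_{X,\Omega}$.
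\end{proof}

\subsection{Kernels with Log-Concave Spectral Decay}
For analytic kernels the preceding proof breaks down.
Outside $\Omega$, a peak can be too large to be suppressed by a window of small bandwidth.
Inside $\Omega$, it can oscillate faster than its Fourier transform suggests.
We will therefore keep the dilated function only near one point, and construct a new entire function around this piece.

We need two tools from complex analysis. The first one is~\cite[Theorem~4.4.2]{Hormander1990}.

\medskip
{\bf H\"ormander's theorem.}
{\em Let $\Psi$ be plurisubharmonic on $\CC^d$, and let $\alpha$ be a smooth, compactly supported $(0,1)$-form with $\bar\partial \alpha = 0$ and $\int |\alpha|^2 e^{-\Psi} < \infty$.
Then $\bar\partial v = \alpha$ has a solution $v \in L^2_{\rm loc}(\CC^d)$ with}
$$
    \int_{\CC^d} |v|^2 e^{-\Psi} (1+|z|^2)^{-2} \leq \int_{\CC^d} |\alpha|^2 e^{-\Psi} .
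$$

The second tool is a standard two-constants estimate.
Let $\Gamma(\zeta) = \log |\zeta + \sqrt{\zeta^2-1}| \geq 0$ be the Green function of $\CC \setminus [-1,1]$.
The set $E_\kappa := \{ \Gamma \leq \kappa \}$ is the filled ellipse with semi-axes $\cosh \kappa$ and $\sinh \kappa$.
For all $\zeta \in \CC$ we have $\Gamma(\zeta) \leq C |\zeta|$ and $\Gamma(\zeta) \leq C \dist(\zeta,[-1,1])^{1/2}$.

\begin{lemma}
\label{lem:two}
Let $f$ be entire on $\CC^d$, with $|f| \leq M$ on $[-1,1]^d$ and $|f| \leq M e^\beta$ on $E := E_{\kappa_1} \times \cdots \times E_{\kappa_d}$, where $\beta \geq 0$. Then
$$
    |f(\zeta)| \leq M \exp \Big( \beta \sum_{j=1}^d \Gamma(\zeta_j)/\kappa_j \Big) \qquad \mbox{ for all } \zeta \in E .
$$
\end{lemma}

\begin{proof}
For $d=1$, apply the maximum principle to $\log|f| - \beta \Gamma/\kappa_1$ on $E_{\kappa_1} \setminus [-1,1]$.
For $d>1$, apply this to one variable after the other. In the $j$-th step, $M$ is replaced by the bound from the previous step, which is at least $M$.
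\end{proof}

In the rest of this subsection, $C$ and $c$ denote positive constants depending only on $K$ and $\Omega$.

\begin{lemma}
\label{lem:L}
Let $K$ satisfy {\rm (L)}. There are $m_0$ and $C_0$, depending only on $K$ and $\Omega$, such that for all $m \geq m_0$, and with
$$
    A := m/4, \qquad J := \lfloor (\log_2 m)/20 \rfloor ,
$$
the level $e^m$ reduces to $2\exp(m - m^{9/10})$ with displacement $m^{-1/2} \log_2 m$.
\end{lemma}

\begin{proof}
All estimates are for large $m$. We use the frequency $R := m^2$ and the lengths
$$
    \delta := m^{-2} \ < \ r_1 := m^{-5/8} \ < \ r := m^{-1/2} \ < \ \eta := m^{-1/5} \ < \ r_2 := \min\{r_0,a/d\} .
$$

{\em Step 1: Normalization.}
The function
$$
    \sigma(t) := \max_{|\xi| \leq R} \, ( t \cdot \xi - \omega(\xi) ) \qquad \mbox{ for } t \in \R^d
$$
is even, convex, non-negative and $R$-Lipschitz, with $\sigma(0) = 0$.
By~\eqref{equ:omega}, the symmetric convex body $D := \{ \sigma \leq m \}$ satisfies $B(0,a) \subset D \subset B(0,Cm)$.
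By John's theorem, $D$ lies between a centred ellipsoid and its $\sqrt d$-fold dilate.
So after a rotation of the coordinates, which affects none of our constants,
$$
    \prod_{j=1}^d [-Y_j,Y_j] \subset D \subset \prod_{j=1}^d [-dY_j,dY_j], \qquad \mbox{ where } a/d \leq Y_j \leq Cm .
$$
If $\lambda := |t_j|/(dY_j) \geq 1$, then $t/\lambda$ is not interior to $D$, whence $\sigma(t) \geq \lambda \sigma(t/\lambda) \geq \lambda m$. Thus
\begin{equation}
\label{equ:sigma}
    m |t_j|/Y_j \leq d \, (m + \sigma(t)) \qquad \mbox{ for all } t \in \R^d .
\end{equation}
We put $L_j := m/\log(2+Y_j)$, so that $c \, m/\log m \leq L_j \leq 2m$.

Let $(x,u)$ be a peak of level $e^m$. By~\eqref{equ:trunc}, \eqref{equ:omega} and (L), we have $|u - u_R| \leq e^{-m}$ on $\R^d$ and $|u_R(z)| \leq m^C e^{m+\sigma(\im z)}$ on $\CC^d$.
Let $x'$ maximize $|u_R(y)| \, 2^{-|y-x|/r}$ over $y \in \Omega$.
Since $|u_R(x)| \geq 1/2$ and $\|u_R\|_\infty \leq m/2$, we get $|u_R(x')| \geq 1/2$ and $|x'-x| \leq r \log_2 m$.

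We move the origin to $x'$, so that $B(0,2r_0) \subset \Omega$. The entire function $g := u_R/u_R(0)$ satisfies $g(0) = 1$ and
\begin{align}
    |g(y)| &\leq \min \{ m, 2^{|y|/r} \} && \mbox{for } y \in \Omega, \label{equ:g1} \\
    |g(y)| &\leq 2 e^{-m} && \mbox{for } y \in \Omega \mbox{ with } u(y) = 0, \label{equ:g2} \\
    |g(z)| &\leq m^C e^{m + \sigma(\im z)} && \mbox{for } z \in \CC^d . \label{equ:g3}
\end{align}
In particular, $|g(z)| \leq e^{3m}$ whenever $\im z \in D$.

\medskip
{\em Step 2: Growth near $\Omega$.}
We claim that
\begin{align}
    |g(z)| &\leq m \exp \big( C m \dist(z,\Omega)^{1/2} \big) && \mbox{for } z \in \CC^d, \ \dist(z,\Omega) \leq c, \label{equ:a} \\
    |g(z)| &\leq m \exp \Big( C \sum\nolimits_j L_j |\im z_j| \Big) && \mbox{for } z \in \CC^d, \ |z| \leq r_2, \label{equ:b} \\
    |\partial_j g(y)| &\leq C L_j && \mbox{for } y \in B(0,r) . \label{equ:c}
\end{align}
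Each estimate follows from Lemma~\ref{lem:two}.

For~\eqref{equ:a}, take a parallelepiped $y_0 + U[-1,1]^d \subset \Omega$ containing a point of $\Omega$ nearest to $z$.
Use $f(\zeta) = g(y_0 + U\zeta)$, $M = m$ and $\beta = 3m$, with all $\kappa_j$ equal to a constant so small that $|\im U\zeta| \leq a$ on $E$.

For~\eqref{equ:b}, use $f(\zeta) = g(\re z + r_0 \zeta/\sqrt d)$ with the same $M$ and $\beta$, and with $\sinh \kappa_j = \sqrt d \, Y_j/r_0$. Then $\kappa_j \geq c \log(2+Y_j)$.

For~\eqref{equ:c}, use the univariate function $f(\zeta) = g(y + r\zeta e_j)$, where $e_j$ is the $j$-th unit vector.
It is bounded by $4$ on $[-1,1]$, due to~\eqref{equ:g1}. It is bounded by $e^{C L_j r}$ on $E_1$, due to~\eqref{equ:b} and $L_j r \geq \log m$.
Hence $|f| \leq C$ on the disc $|\zeta| \leq 1/(L_j r)$, and Cauchy's estimate gives~\eqref{equ:c}.

\medskip
{\em Step 3: A weight which is lowered by dilation.}
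The function
$$
    \psi(z) := \max \left\{ \log^+ |g(z+t)| \st t \in \R^d, \ |t| \leq \eta \right\}
$$
is continuous, non-negative and plurisubharmonic on $\CC^d$.
Let $\psi^*(z)$ be its maximum over the complex ball of radius $\delta$ about $z$. From~\eqref{equ:g3}, \eqref{equ:a} and~\eqref{equ:b} we get
\begin{equation}
\label{equ:psi}
    \psi^*(z) \leq
    \begin{cases}
        m + \sigma(\im z) + C \log m & \mbox{for } z \in \CC^d, \\
        C m^{9/10} & \mbox{for } z \in \Omega, \\
        1 + \log m & \mbox{for } z \in B(0,r_2/2) .
    \end{cases}
\end{equation}
Now fix $1 \leq \nu \leq J$. Let $\varepsilon := 2^{-\nu} \in [m^{-1/20},1/2]$ and $g_\varepsilon(z) := g((1-\varepsilon)z)$. We claim that
\begin{equation}
\label{equ:gain}
    |g_\varepsilon(z)| \leq 3m \, e^{(1-\varepsilon)\psi(z)} \qquad \mbox{ for } z \in \CC^d, \ |z| \leq r .
\end{equation}
Write $z = s + \ii t$, and consider $f(\zeta) := g((1-\varepsilon)s + \zeta t) \, e^{-\zeta^2}$ on the rectangle
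$$
    |\re \zeta| \leq \eta/(2r) = m^{3/10}/2, \qquad 0 \leq \im \zeta \leq 1 .
$$
On the lower side, $|f| \leq m$. On the vertical sides, \eqref{equ:b} gives
$$
    |f| \leq m \exp(C m^{1/2} + 1 - m^{3/5}/4) \leq 1 .
$$
On the upper side, the argument of $g$ differs from $z$ by a real vector of length at most $r + \eta/2 \leq \eta$, so that $|f| \leq e^{1+\psi(z)}$.
The subharmonic function $\log|f(\zeta)| - \psi(z) \im \zeta$ is therefore at most $1 + \log m$ on the rectangle.
Taking $\zeta = \ii (1-\varepsilon)$ proves~\eqref{equ:gain}.

\medskip
{\em Step 4: An entire function with the lowered weight.}
Let $\theta : \CC^d \longrightarrow [0,1]$ be smooth, with $\theta = 1$ for $|z| \leq r/2$, $\theta = 0$ for $|z| \geq r$, and $|\nabla \theta| \leq C/r$.
Put $q := 16(d+2)$. We apply H\"ormander's theorem with
$$
    \alpha = \bar\partial (\theta g_\varepsilon) = g_\varepsilon \bar\partial \theta
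    \qquad \mbox{ and } \qquad
    \Psi = 2(1-\varepsilon)\psi + 2q \log|z| .
$$
By~\eqref{equ:gain}, we have $\int |\alpha|^2 e^{-\Psi} \leq C m^2 r^{-2q}$.
With the resulting solution $v$, the function $F := \theta g_\varepsilon - v$ is entire.
For $|z| < r/2$, $v = g_\varepsilon - F$ is holomorphic.
Since $|z|^{-2q}$ is not integrable at the origin, we have $v(0) = 0$, and so $F(0) = 1$.

The root mean square of $v$ over the complex ball of radius $\delta$ about any $z$ is at most
\begin{equation}
\label{equ:rms}
    C \, \delta^{-d} \, m \left( \frac{|z|+\delta}{r} \right)^{q} (1+|z|)^2 \, e^{(1-\varepsilon)\psi^*(z)} .
\end{equation}
Together with~\eqref{equ:gain} and the mean value property of $F$, this gives
\begin{equation}
\label{equ:F1}
    |F(z)| \leq m^q (1+|z|)^{q+2} e^{(1-\varepsilon)\psi^*(z)} \qquad \mbox{ for } z \in \CC^d .
\end{equation}
For $z \in B(0,r_1)$, the bound~\eqref{equ:rms} is at most $C m^{2d+2-q/8} = C m^{-2}$, by~\eqref{equ:psi}.
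The mean value property of $v$ thus gives
\begin{equation}
\label{equ:F2}
    |F(y) - g_\varepsilon(y)| \leq 1/m \qquad \mbox{ for } y \in B(0,r_1) .
\end{equation}

\medskip
{\em Step 5: Localization.}
With the Chebyshev polynomials $T_n$, let
$$
    p_n(\zeta) := (-1)^n \, T_{2n+1}(\zeta)/((2n+1)\zeta) .
$$
This is a polynomial of degree $2n$ with $p_n(0) = 1$ and $|p_n(t)| \leq \min\{1,1/(n|t|)\}$ on $[-1,1]$.
Let $\Delta := 1 + \diam \Omega$ and $\mu := 4(q+3)$. For a small constant $c_1>0$, put
$$
    n_j := \lfloor c_1 \varepsilon L_j \rfloor, \qquad n_j' := 2(\mu+1) n_j + q + d + 3,
$$
and define
$$
    Q(z) := \prod_{j=1}^d p_{n_j}(z_j/\Delta)^\mu \, (1 - z_j^2/\Delta^2)^{n_j} \, \sinc(z_j/Y_j)^{n_j'} .
$$
Then $Q(0) = 1$. For any fixed $c_1$ and large $m$, we have $n_j \geq m^{11/12}$.

A polynomial of degree $n$ which is bounded by $1$ on $[-1,1]$ is bounded by $e^{n\Gamma(\zeta)} \leq (1+2|\zeta|)^n$ on $\CC$. Moreover,
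$$
    |\sinc(\zeta/Y)| \leq \frac{2(1+Y)}{1+|\zeta|} \, e^{|\im \zeta|/Y} \qquad \mbox{ for } \zeta \in \CC, \ Y>0 .
$$
So the modulus of the $j$-th factor of $Q$ is at most
$$
    (1+|z_j|)^{-q-d-3} \exp \Big( C n_j \big( \log(2+Y_j) + |\im z_j|/Y_j \big) \Big) ,
$$
where $C$ does not depend on $c_1$. By the definition of $L_j$ and by~\eqref{equ:sigma}, we can fix $c_1$ such that
\begin{equation}
\label{equ:Q1}
    |Q(z)| \leq (1+|z|)^{-q-d-3} \exp \big( \varepsilon (m + \sigma(\im z))/2 \big) \qquad \mbox{ for } z \in \CC^d .
\end{equation}
For $y \in \Omega$ we have
\begin{equation}
\label{equ:Q2}
    |Q(y)| \leq \exp \big( - m^{11/12} |y|^2/\Delta^2 \big) \prod_{j=1}^d \min \left\{ 1, \frac{\Delta}{n_j |y_j|} \right\}^{\mu} .
\end{equation}
If $r_1 \leq |y| \leq r_2/2$, then $n_j |y_j|/\Delta \geq m^{1/4}$ for some $j$. So $|Q(y)| \leq m^{-q-3}$, whereas $|F(y)| \leq m^{q+2}$ by~\eqref{equ:F1} and~\eqref{equ:psi}.
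If $y \in \Omega$ and $|y| \geq r_2/2$, then $|Q(y)| \leq \exp(-c \, m^{11/12})$, whereas $|F(y)| \leq \exp(C m^{9/10})$. Altogether,
\begin{equation}
\label{equ:far}
    |Q(y) F(y)| \leq 1/m \qquad \mbox{ for } y \in \Omega, \ |y| \geq r_1 .
\end{equation}

\medskip
{\em Step 6: The functions $w_\nu$.}
Let $w_\nu := \re(QF)$ on $\R^d$, so that $w_\nu(0) = 1$. By~\eqref{equ:psi}, \eqref{equ:F1} and~\eqref{equ:Q1},
$$
    |Q(z)F(z)| \leq m^C (1+|z|)^{-d-1} e^{(1-\varepsilon/2)m + \sigma(\im z)} \qquad \mbox{ for } z \in \CC^d .
$$
Shifting the Fourier integral of $QF$ to $\R^d - \ii t$, and using that $\sigma$ is even, we obtain
$$
    |\hat w_\nu(\xi)| \leq m^C e^{(1-\varepsilon/2)m} \inf_{t \in \R^d} e^{\sigma(t) - t \cdot \xi} .
$$
By convex duality, the infimum equals $e^{-\omega(\xi)}$ for $|\xi| \leq R$, and it is zero for $|\xi| > R$. Hence $w_\nu \in \cH_K$. Since $\varepsilon m \geq m^{19/20}$,
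$$
    \|w_\nu\|_K \leq m^C e^{(1-\varepsilon/2)m} \Big( \int_{|\xi| \leq R} \frac{d\xi}{b(\xi)} \Big)^{1/2} \leq \exp(m - m^{9/10}) .
$$
For $y \in B(0,r_1)$, \eqref{equ:F2} and~\eqref{equ:Q2} give
\begin{equation}
\label{equ:near}
    |w_\nu(y)| \leq |Q(y)| \, |g_\varepsilon(y)| + 1/m .
\end{equation}
Here $|Q(y)| \leq 1$, and $|g_\varepsilon(y)| \leq 2$ by~\eqref{equ:g1}. With~\eqref{equ:far} we get $\|w_\nu\|_\infty \leq 3$, which completes the proof of~\eqref{equ:red1}.

Finally, let $y \in B(0,r_1)$ with $u(y) = 0$, and put $t := \varepsilon \sum_j L_j |y_j|$.
Then $|g_\varepsilon(y)| \leq 2e^{-m} + Ct$ by~\eqref{equ:g2} and~\eqref{equ:c}, and $|Q(y)| \leq C/t$ by~\eqref{equ:Q2}. So~\eqref{equ:near} yields
$$
    |w_\nu(y)| \leq C \min\{t,1/t\} + 2/m .
$$
The numbers $L_j$ do not depend on $\nu$. Hence~\eqref{equ:red2} follows from~\eqref{equ:dyadic}, \eqref{equ:far} and $J \leq m$.
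\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:L}
Let $K$ satisfy {\rm (L)}. Then there are constants $c, C>0$, depending only on $K$ and $\Omega$, such that every finite non-empty set $X \subset \Omega$ satisfies
$$
    \Lambda_X \geq c \log (1/h_{X,\Omega})
    \qquad \mbox{ and } \qquad
    \|P_X\|_\infty \geq \exp \big( - e^{C \Lambda_X} \big) .
$$
For $d=1$, we also have $\Lambda_X \geq c \log n$, where $n$ is the number of points in $X$.
\end{theorem}

\begin{proof}
Fix $k_* \in \N$ with $k_*^4 \geq m_0$ and $\sum_{l > k_*} 4 l^{-2} \log_2 l \leq r_0/2$, and so large that
$$
    2 \exp(l^4 - l^{18/5}) \leq \exp((l-1)^4) \qquad \mbox{ for all } l > k_* .
$$
Let $k_0 \geq k_*$ be the least integer for which $m := k_0^4$ satisfies $m \geq 48 \Lambda_X$ and $\log_2 m \geq 40 C_0 \Lambda_X + 20$.
Since $\Lambda_X \geq 1$, we have $m \leq e^{C\Lambda_X}$.

By Lemma~\ref{lem:L}, Proposition~\ref{pro:descent} applies with $A = 12 \Lambda_X$, $J = \lceil 2 C_0 \Lambda_X \rceil$ and $N_k = \exp((k_0+k)^4)$.
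It gives a peak $(x,u)$ of level $e^m$ with $u|_X = 0$, and with it the bound on $\|P_X\|_\infty$.

Now apply Steps~1 and~2 of the previous proof to this peak.
The function $g$ equals $1$ at the point $x' \in \Omega$, its modulus is at most $2e^{-m}$ on $X$, and $|\nabla g| \leq Cm$ on $B(x',m^{-1/2})$.
Therefore $h_{X,\Omega} \geq \dist(x',X) \geq c/m$, and so $\log(1/h_{X,\Omega}) \leq C \Lambda_X$.

Let $d=1$. By~\eqref{equ:omega} and the Cauchy--Schwarz inequality, $u$ extends holomorphically to the strip $|\im z| < a/2$, where $|u| \leq C e^m$.
The map $z \longmapsto \tanh(\pi(z-x)/(2a))$ takes this strip conformally onto the unit disc.
It takes $x$ to $0$, and $\Omega$ into the disc of radius $t := \tanh(\pi \diam\Omega/(2a)) < 1$.
Jensen's formula gives $1 \leq |u(x)| \leq C e^m t^n$, whence $n \leq Cm$.
\end{proof}

The second estimate in Theorem~\ref{thm:L} is a trade-off between accuracy and stability.
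Unlike Schaback's uncertainty relation~\cite{Schaback1995}, which concerns the kernel matrix, it cannot be avoided by a change of basis.

\subsection{Divergence and Sharpness}
The two theorems answer the problem of Section~\ref{sec:problem} for our classes of smooth kernels.

\begin{corollary}
\label{cor:faber}
Let $K$ satisfy {\rm (L)}, or let it satisfy {\rm (S$_\tau$)} for all $\tau \geq 1$.
Then no sequence of finite sets $X_n \subset \Omega$ satisfies~\eqref{equ:conv}.
If $h_{X_n,\Omega} \to 0$, then $\Lambda_{X_n} \to \infty$, and
$$
    \limsup_{n \to \infty} \| s_{f,X_n} \|_\infty = \infty
$$
for all $f$ in a dense $G_\delta$ subset of $\sC(\Omega)$.
\end{corollary}

\begin{proof}
If $h_{X_n,\Omega} \to 0$, combine Theorem~\ref{thm:L} or Theorem~\ref{thm:S} with the Banach--Steinhaus theorem.
Otherwise, by compactness, infinitely many $X_n$ miss a fixed ball centred in $\Omega$.
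A non-zero $f \in \sC(\Omega)$ supported in this ball has $s_{f,X_n} = 0$ for these $n$.
\end{proof}

For well chosen points, the Gaussian misses~\eqref{equ:conv} only narrowly.

\begin{proposition}
\label{pro:sharp}
Let $K(x,y) = \exp(-\gamma |x-y|^2/2)$ with $\gamma>0$, and let $\Omega = [-1,1]^d$.
Let $X_n$ be the $d$-fold product of the set of zeros of $T_n$.
Then $\Lambda_{X_n} = \cO(\log^d n)$, and $\| s_{f,X_n} - f \|_\infty \to 0$ for every H\"older continuous $f$.
In particular, for $d=1$ the smallest Lebesgue constant of $n$ points has exact order $\log n$.
\end{proposition}

\begin{proof}
Let $I_n$ and $\Pi_n$ denote univariate interpolation at the zeros of $T_n$, by polynomials of degree less than $n$ and by the kernel $e^{\gamma xy}$, respectively.
We show that their difference has norm $\cO(n^{-1/4})$ on $\sC[-1,1]$. Constants may depend on $\gamma$.

The RKHS of $e^{\gamma xy}$ is the Fock space of entire functions, real on $\R$, in which
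$$
    \|g\|^2 = \frac{\gamma}{\pi} \int_{\CC} |g(z)|^2 e^{-\gamma|z|^2}
    \qquad \mbox{ and } \qquad
    |g(z)| \leq \|g\| \, e^{\gamma|z|^2/2} .
$$
From $|T_k(z)|^2 \leq 4^k (1+|z|^2)^k$ we get $\|T_k\|^2 \leq e^\gamma (4/\gamma)^k k!$.
Let $\|f\|_\infty \leq 1$. By discrete orthogonality, the Chebyshev coefficients of $p := I_n f$ are bounded by $2$.
Hence $s := \Pi_n f = \Pi_n p$ satisfies
$$
    \|s\| \leq \|p\| \leq C (4/\gamma)^{n/2} \sqrt{(n-1)!} .
$$
Let $n \geq \gamma$ and $\varrho := 2\sqrt{n/\gamma} \geq 2$. On the ellipse $E_{\log \varrho}$ we have $|z|^2 \leq n/\gamma + 1$.
So the Chebyshev coefficients $a_k$ of $s$ satisfy $|a_k| \leq C \|s\| e^{n/2} \varrho^{-k}$.
By aliasing, $\|I_n T_k\|_\infty \leq 1$ for all $k$. Since $p = I_n s$, Stirling's formula gives
$$
    \|s - p\|_\infty \leq 2 \sum_{k \geq n} |a_k| \leq C \big( (n-1)! \, (e/n)^n \big)^{1/2} \leq C n^{-1/4} .
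$$

The norm of $I_n$ is $\cO(\log n)$. By telescoping, the tensor powers $\Pi_n^{\otimes d}$ and $I_n^{\otimes d}$ differ by $\cO(n^{-1/4} \log^{d-1} n)$ in norm.
With $G(x) := \exp(-\gamma|x|^2/2)$ we have $s_{f,X_n} = G \cdot \Pi_n^{\otimes d}(f/G)$. This gives the bound on $\Lambda_{X_n}$.
If $f$ is H\"older continuous, then $I_n^{\otimes d}(f/G) \to f/G$ uniformly by Jackson's theorem, and so $s_{f,X_n} \to f$.
The last statement follows from Theorem~\ref{thm:L}.
\end{proof}

%%=============================================%%
\section{Conclusion and Future Work}
%%=============================================%%
For targets in the RKHS, every dense sequence of sampling points gives convergence~\cite{Iske2025}.
For the Gaussian, the inverse multiquadrics and the other kernels of Corollary~\ref{cor:faber}, no sequence gives convergence for all continuous targets.
For Mat\'ern kernels, the Lebesgue constants of sufficiently dense points grow at least like the logarithm of the order.

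\medskip
The optimal growth in several variables remains open. For the Gaussian on a cube, our results place it between $\log(1/h)$ and $\log^d(1/h)$.

\medskip
Our conditions also require some regularity in the decay of $\rho$.
We do not know whether there is any infinitely smooth translation invariant kernel which satisfies~\eqref{equ:conv} along the initial segments of one sequence of points.

\end{document}
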